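\documentclass[a4paper,oneside,10pt]{article}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ $\Box$\medskip}
\numberwithin{equation}{section}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\us}{\underline{\sigma}}
\newcommand{\os}{\bar{\sigma}}

\begin{document}

\title{Variational equations for weakly coupled forward-backward stochastic control systems driven by $G$-Brownian motion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}. We construct the variational equation of a one-dimensional, weakly coupled forward-backward control system driven by $G$-Brownian motion, whose random coefficients have bounded and uniformly continuous derivatives. Along a segment of controls, $(X,Y)$ has one-sided derivatives at every point under every probability $P$ in the set representing the $G$-expectation. These derivatives form the unique solution of a nonlinear equation posed on the worst-case probabilities. At all but countably many points, the whole solution $(X,Y,Z,K)$ is strongly differentiable under every worst-case probability and the classical linear variational equation holds. If, moreover, the derivatives of the coefficients are Lipschitz, the forward diffusion does not contain $Y$ and the direction is bounded, then $(X,Y,Z,K)$ is an $H^{1}$ function of the parameter under every $P$, with a bound independent of $P$. The known $1/2$-H\"older estimate for $Z$ is the Sobolev embedding of this bound, and we show that its exponent is optimal.

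\section{Introduction}

The $G$-expectation $\hE$ of Peng \cite{P19} models volatility uncertainty. It is the upper expectation of a non-dominated set $\cP$ of probabilities. Backward equations driven by $G$-Brownian motion ($G$-BSDEs) were solved by Hu et al.\ \cite{HJPS}, and the related second order BSDEs by Soner et al.\ \cite{STZ2}. Besides $(Y,Z)$, the solution of a $G$-BSDE contains a non-increasing $G$-martingale $K$. We call $P\in\cP$ a worst-case probability if $K=0$ $P$-a.s.

For classical BSDEs, sensitivity analysis and the maximum principle start from the variational equation: the solution is differentiable in a parameter, and its derivative solves the linearized system (see \cite{EPQ,P93}). This starting point has been missing under $G$-expectation. Consider
\begin{equation}
\left\{
\begin{array}{rl}
dX_{t}= & b(t,X_{t},Y_{t},u_{t})dt+\sigma(t,X_{t},Y_{t},u_{t})dB_{t},\\
dY_{t}= & f(t,X_{t},Y_{t},Z_{t},u_{t})dt+Z_{t}dB_{t}+dK_{t},\\
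X_{0}= & x_{0}\in\mathbb{R},\quad Y_{T}=\phi(X_{T}),
\end{array}
\right. \label{sys}
\end{equation}
and let $\Theta^{\lambda}=(X^{\lambda},Y^{\lambda},Z^{\lambda},K^{\lambda})$ be the solution for the control $u^{\lambda}=u^{0}+\lambda(u^{1}-u^{0})$, $\lambda\in[0,1]$.

When $b$ and $\sigma$ do not contain $Y$, Hu and Ji \cite{HJ} obtained the right derivative of the number $Y_{0}^{\lambda}$ by a weak convergence method, designed to avoid differentiating $K$. Hu et al.\ \cite{HJL} applied weak convergence arguments to the regularity of fully nonlinear PDEs. Differentiability of solution maps of parabolic HJB equations is studied by Chassagneux et al.\ \cite{CCLR}. For the coupled system (\ref{sys}), Li and Hu \cite{LH} recently proved a necessary condition for optimality. They point out that the lack of a variational equation now spreads to $X$. They replace it by the estimates
\begin{equation}
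E_{P}\left[\int_{0}^{T}|Z_{t}^{\lambda+\eps}-Z_{t}^{\lambda}|^{2}dt\right]\leq
\begin{cases}
C\eps & \text{for every }P\in\cP,\\
C\eps^{2} & \text{if $P$ is worst-case for $u^{\lambda}$ or $u^{\lambda+\eps}$,}
\end{cases}
\label{two}
\end{equation}
the first of which goes back to \cite{HJPS,STZ2}.

In this paper we show that the variational equation exists, provided that derivatives are taken under each probability rather than in the $G$-norms. As in \cite{LH}, $X$ and $B$ are one-dimensional. Our first two results use exactly the assumptions of \cite{LH}, namely bounded and uniformly continuous derivatives and weak coupling.

\begin{description}
\item[(I)] For every $\lambda<1$ and every $P\in\cP$, the pair $(X^{\lambda},Y^{\lambda})$ has a right derivative. It is the unique solution of a nonlinear variational equation. Under worst-case probabilities, $Z^{\lambda}$ has a right derivative in $L^{q}$ for $q<2$, and $K^{\lambda}$ has a weak one (Theorem \ref{main1}).

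\item[(II)] For all but countably many $\lambda$, the whole of $\Theta^{\lambda}$ is strongly differentiable under every worst-case probability. The derivative of $K^{\lambda}$ is zero, and the other derivatives solve the classical linear variational equation (Theorem \ref{main2}).

\item[(III)] Suppose also that the derivatives of the coefficients are Lipschitz, $\sigma$ does not contain $Y$ and $u^{1}-u^{0}$ is bounded. Then
\begin{equation}
\sup_{P\in\cP}\int_{0}^{1}E_{P}\left[\int_{0}^{T}|\partial_{\lambda}Z_{t}^{\lambda}|^{2}dt\right]d\lambda<\infty. \label{H1}
\end{equation}
Hence under every $P\in\cP$, worst-case or not, $\Theta^{\lambda}$ is strongly differentiable at almost every $\lambda$ (Theorem \ref{main3}).
\end{description}

By (\ref{H1}), the better rate in (\ref{two}) holds under every $P$ on average in $\lambda$. To our knowledge, this is new even for the $G$-martingale representation of $\xi+\lambda\theta$ with bounded $\theta$. We show by examples that the rate $\eps$ in (\ref{two}) cannot be replaced by a higher power, and that (III) fails for coefficients with merely H\"older derivatives. We also show that $Y^{\lambda}$ can be nowhere differentiable in the $G$-norm, so the obstruction noted in \cite{HJ,LH} is real in that norm.

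Results (I) and (II) rest on one observation. Under a suitable worst-case probability, the difference of two difference quotients is a supersolution of the linearized system. For such supersolutions we prove a lower bound and an inequality of weak Harnack type. Result (I) is analogous to Mignot's theorem \cite{Mi} for the obstacle problem. For (III), we add the energy identities for $Z$ over a grid of parameters and sum by parts. The terms containing $K$ then multiply second differences of $Y$, whose positive parts appear with the favourable sign. Convexity plays a similar role in the deterministic energy inequality of \cite{SS}.

Section 2 contains the notation and the assumptions, and Section 3 the basic estimates. Results (I) and (II) are proved in Section 4, where they are also applied to optimal control. Result (III) and the examples are in Section 5.

\section{Preliminaries and formulation of the problem}

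Let $\Omega_{T}=C_{0}[0,T]$, with canonical process $B$ and natural filtration $(\cF_{t})$. Let $G(a)=\frac{1}{2}(\os^{2}a^{+}-\us^{2}a^{-})$, where $0<\us<\os$. We use the standard spaces of \cite{P19,LH}. The spaces $L_{G}^{p}(\Omega_{t})$, $S_{G}^{p}(0,T)$ and $M_{G}^{q,p}(0,T)$ are the completions of the bounded Lipschitz cylinder variables, cylinder processes and step processes under the norms
\[
\hE[|\xi|^{p}]^{1/p},\qquad\hE\Big[\sup_{t}|\eta_{t}|^{p}\Big]^{1/p},\qquad\hE\Big[\Big(\int_{0}^{T}|\eta_{t}|^{q}dt\Big)^{p/q}\Big]^{1/p},
\]
and $M_{G}^{p}=M_{G}^{p,p}$. The next theorem collects known facts from \cite{DHP,P19,STZ1,So}.

\begin{theorem}
\label{facts} Let $\cP$ be the set of probabilities $P$ such that $E_{P}\leq\hE$ on $L_{G}^{1}(\Omega_{T})$.
\begin{description}
\item[(i)] $\cP$ is convex and weakly compact. For $\xi\in L_{G}^{1}(\Omega_{T})$, the map $P\mapsto E_{P}[\xi]$ is weakly continuous on $\cP$ with maximum $\hE[\xi]$, and $E_{P}[\xi|\cF_{t}]\leq\hE_{t}[\xi]$ $P$-a.s.
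\item[(ii)] Under each $P\in\cP$, $B$ is a martingale with $d\langle B\rangle_{t}=\gamma_{t}dt$ and $\us^{2}\leq\gamma\leq\os^{2}$, and $G$-It\^o integrals are It\^o integrals.
\item[(iii)] If $1\leq q<q'$ and $\xi\in L_{G}^{q'}(\Omega_{T})$, then $\hE[\sup_{t}|\hE_{t}[\xi]|^{q}]<\infty$.
\end{description}
\end{theorem}

We write $\|\xi\|_{q,P}=E_{P}[|\xi|^{q}]^{1/q}$ for $q>0$. The space $M_{P}^{2}$ consists of the progressively measurable processes in $L^{2}(dt\otimes P)$. The space $S_{P}^{2}$ consists of the continuous adapted processes with $\|\sup_{t}|\eta_{t}|\|_{2,P}<\infty$.

\begin{lemma}
\label{cont} Let $K$ be a non-increasing $G$-martingale, $t\leq T$ and $P\in\cP$. Then the set
\[
\cP_{K}(t,P):=\{Q\in\cP:\ Q=P\text{ on }\cF_{t},\ K_{T}=K_{t}\ Q\text{-a.s.}\}
\]
is nonempty.
\end{lemma}

\begin{proof}
The functional $\xi\mapsto E_{P}[\hE_{t}[\xi]]$ on $L_{G}^{1}(\Omega_{T})$ is sublinear, is dominated by $\hE$ and vanishes at $K_{T}-K_{t}$. By the Hahn--Banach theorem it dominates a linear functional that vanishes at $K_{T}-K_{t}$. By Theorem \ref{facts}(i) and separation, this linear functional is $E_{Q}$ for some $Q\in\cP$. On $L_{G}^{1}(\Omega_{t})$ we have $E_{Q}\leq E_{P}$, and hence equality.
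\end{proof}

Fix $\beta>2$ and a nonempty convex set $U\subset\mathbb{R}^{m}$. The set of admissible controls is $\mathcal{U}[0,T]=M_{G}^{2,\beta}(0,T;U)$. The real-valued coefficients of (\ref{sys}) may depend on $\omega$. The following assumptions are those of \cite{LH}.

\begin{description}
\item[(H1)] For fixed $(x,y,z,v)$, we have $b,f\in M_{G}^{1,\beta}(0,T)$, $\sigma\in M_{G}^{2,\beta}(0,T)$ and $\phi\in L_{G}^{\beta}(\Omega_{T})$.

\item[(H2)] The coefficients are differentiable in $(x,y,z,v)$, and
\[
|b_{x}|,|\sigma_{x}|,|f_{y}|,|f_{z}|\leq L_{1},\quad|b_{y}|,|\sigma_{y}|\leq L_{2},\quad|f_{x}|,|\phi_{x}|\leq L_{3},\quad|b_{v}|,|\sigma_{v}|,|f_{v}|\leq L_{4}.
\]

\item[(H3)] (Weak coupling.) $L_{2}L_{3}\leq\delta_{0}$ for some $\delta_{0}>0$ such that
\[
8\delta_{0}^{2}T(1+T)[T+4\os^{2}+2\os^{2}T(1+2L_{1}+2\os^{2}L_{1}^{2})]\,\mathcal{E}<1,
\]
where $\mathcal{E}=\exp(T+2L_{1}T+(32\os^{2}+8\us^{-2})L_{1}^{2}T+8L_{1}^{2}T^{2})$.

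\item[(H4)] The derivatives in (H2) have a modulus of continuity $\rho$ in $(x,y,z,v)$ which does not depend on $(t,\omega)$.
\end{description}

We may assume that $L_{2}>0$ and that $\rho$ is bounded and non-decreasing. An $L^{p}$-solution of (\ref{sys}) is a solution with $X,Y\in S_{G}^{p}(0,T)$ and $Z\in M_{G}^{2,p}(0,T)$, in which $K$ is a non-increasing $G$-martingale with $K_{0}=0$ and $K_{T}\in L_{G}^{p}(\Omega_{T})$.

\begin{theorem}[\cite{Li}; Theorem 2.4 in \cite{LH}]
\label{wp} Under (H1)--(H3), there is a $\bar{p}\in(2,\beta)$ such that (\ref{sys}) has a unique $L^{p}$-solution for each $u\in\mathcal{U}[0,T]$ and $p\in[2,\bar{p}]$.
\end{theorem}

Throughout the paper we fix $u^{0},u^{1}\in\mathcal{U}[0,T]$ and $p\in(2,\beta)$. We put $\bar{u}=u^{1}-u^{0}$ and denote by $\Theta^{\lambda}$ the solution for $u^{\lambda}=u^{0}+\lambda\bar{u}$. The probabilities which are worst-case from time $t$ on form the set
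\[
\cP_{t}^{\lambda}=\{Q\in\cP:K_{T}^{\lambda}=K_{t}^{\lambda}\ Q\text{-a.s.}\}.
\]
For a given $\lambda$, and for $\eps\neq0$ with $\lambda+\eps\in[0,1]$, the difference quotient is
\[
(x^{\eps},y^{\eps},z^{\eps},k^{\eps})=\eps^{-1}(\Theta^{\lambda+\eps}-\Theta^{\lambda}).
\]
Let $b_{x}(s)$, $f_{z}(s)$, $\phi_{x}$, etc., denote the derivatives evaluated along $(\Theta^{\lambda},u^{\lambda})$, and set
\begin{align*}
\dot{b}_{s}(x,y)&=b_{x}(s)x+b_{y}(s)y+b_{v}(s)\bar{u}_{s},\qquad
\dot{\sigma}_{s}(x,y)=\sigma_{x}(s)x+\sigma_{y}(s)y+\sigma_{v}(s)\bar{u}_{s},\\
\dot{f}_{s}(x,y,z)&=f_{x}(s)x+f_{y}(s)y+f_{z}(s)z+f_{v}(s)\bar{u}_{s}.
\end{align*}

We shall also restart the system at a time $t$. For $a\in\mathbb{R}$, there is an $L^{2}$-solution on $[t,T]$ with control $u^{\lambda+\eps}$ and initial value $X_{t}^{\lambda}+\eps a$. To see this, apply Theorem \ref{wp} with initial value $\eps a$ to the coefficient $I_{[t,T]}(s)b(s,X_{t}^{\lambda}+x,y,v)$, the analogous $\sigma$ and $f$, and the terminal function $\phi(X_{t}^{\lambda}+x)$. They satisfy (H1)--(H3) with $\bar{p}$ in place of $\beta$. Using this solution in place of $\Theta^{\lambda+\eps}$ gives a difference quotient on $[t,T]$ with $x_{t}^{\eps}=a$, which we call the \emph{quotient restarted from $(t,a)$}.

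\section{Estimates for supersolutions and difference quotients}

Constants $C$ may vary from line to line. They never depend on the probability, on $\lambda$ or on $\eps$. We first convert (H3) into the solvability of a Riccati inequality. Dominating ODEs of this kind were used for classical FBSDEs in \cite{MWZZ}.

\begin{lemma}
\label{ric} Suppose (H3) holds, and put $\ell=2L_{1}+(\frac{1}{2}\us^{-2}+\os^{2})L_{1}^{2}$. There is a decreasing $\kappa\in C^{1}[0,T]$ such that $\kappa(T)>L_{3}$ and
\[
-\kappa'>L_{3}+\ell\kappa+L_{2}\kappa^{2}+\os^{2}L_{2}^{2}\kappa^{3}\quad\text{on }[0,T].
\]
\end{lemma}

\begin{proof}
Choose $\delta_{1}>\delta_{0}$ which still satisfies the inequality in (H3). It suffices to show that
\[
\mu'=\delta_{1}+\ell\mu+\mu^{2}+\os^{2}\mu^{3},\qquad\mu(0)=\delta_{1},
\]
has a solution on $[0,T]$, because we can then take $\kappa(t)=\mu(T-t)/L_{2}$. Put $M=\delta_{1}(1+T)e^{\ell T}$ and $c=M+\os^{2}M^{2}$. Since $1+T\leq e^{T}$ and $2L_{1}T\leq8L_{1}^{2}T^{2}+\frac{1}{8}$, we have $M^{2}\leq e^{1/8}\delta_{1}^{2}(1+T)\mathcal{E}$. Thus (H3) gives
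\[
8(TM)^{2}+32\os^{2}TM^{2}<e^{1/8}.
\]
So $TM<0.4$ and $\os^{2}TM^{2}<0.04$, whence $2cT<1$. The function $\delta_{1}(1+t)e^{\ell t}(1-2ct)^{-1/2}$ is therefore finite on $[0,T]$, and differentiation shows that it is a supersolution of the equation for $\mu$.
\end{proof}

\begin{definition}
Let $P\in\cP$ and $t\leq T$. Consider, on $[t,T]$, processes $x,y\in S_{P}^{2}$, $z\in M_{P}^{2}$ and a continuous adapted non-decreasing process $A$ with $A_{t}=0$. We call $(x,y,z,A)$ a supersolution with error $R$ if
\[
dx_{s}=\alpha_{s}ds+\theta_{s}dB_{s},\qquad dy_{s}=g_{s}ds+z_{s}dB_{s}-dA_{s},
\]
where
\[
|\alpha|\vee|\theta|\leq L_{1}|x|+L_{2}|y|+e^{1},\quad|g|\leq L_{3}|x|+L_{1}(|y|+|z|)+e^{2},\quad y_{T}\geq-L_{3}|x_{T}|-e^{3}.
\]
Here $e^{1},e^{2}\geq0$ are progressively measurable, $e^{3}\geq0$ is a random variable, and
\[
\Big(\int_{t}^{T}|e_{s}^{1}|^{2}ds\Big)^{1/2}+\int_{t}^{T}e_{s}^{2}ds+e^{3}\leq R\in L^{2}(P).
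\]
\end{definition}

The next lemma is our main tool. Part (ii) says that a supersolution which starts near zero stays near zero, although no bound on $A$ is assumed.

\begin{lemma}
\label{key} Suppose (H3) holds. Let $(x,y,z,A)$ be a supersolution on $[t,T]$ under $P$ with error $R$.
\begin{description}
\item[(i)] For each $s\in[t,T]$, we have $(y_{s}^{-})^{2}\leq C|x_{s}|^{2}+CE_{P}[R^{2}|\cF_{s}]$.
\item[(ii)] The variable $W=\sup_{s}(|x_{s}|+|y_{s}|)+(\int_{t}^{T}|z_{s}|^{2}ds)^{1/2}+A_{T}$ satisfies
\[
\|W\|_{1/4,P}\leq C\big\|\,|x_{t}|+|y_{t}|+R\,\big\|_{2,P}.
\]
\end{description}
\end{lemma}

\begin{proof}
(i) It is enough to take $s=t$. Subtract from $y$ the integral, starting at $t$, of the part of $g$ that is bounded by $e^{2}$. This leaves $y_{t}$ unchanged and reduces the problem to the case $e^{1}=e^{2}=e$ with $\int_{t}^{T}|e_{s}|^{2}ds+|e^{3}|^{2}\leq CR^{2}$.

Put $F=(y^{-})^{2}-\kappa^{2}x^{2}$. In It\^o's formula for $F$, the term $2y^{-}dA$ is nonnegative. On $\{F>0\}$ we have $|y|=y^{-}>\kappa|x|$, and
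\[
\gamma z^{2}-2L_{1}y^{-}|z|\geq-\us^{-2}L_{1}^{2}(y^{-})^{2}.
\]
So on this set the drift of $F$ is at least $\mathfrak{q}(|x|,y^{-})-Ce(|x|+y^{-})-C|e|^{2}$, where
\[
\mathfrak{q}(a,\eta)=-2L_{3}a\eta-(2L_{1}+\us^{-2}L_{1}^{2})\eta^{2}-2\kappa\kappa'a^{2}
-2\kappa^{2}\big[L_{1}a^{2}+L_{2}a\eta+\os^{2}(L_{1}^{2}a^{2}+L_{2}^{2}\eta^{2})\big].
\]
By Lemma \ref{ric}, there is a $c>0$ such that
\[
\mathfrak{q}(a,\kappa a)=2\kappa a^{2}(-\kappa'-L_{3}-\ell\kappa-L_{2}\kappa^{2}-\os^{2}L_{2}^{2}\kappa^{3})\geq ca^{2}.
\]
Since $\kappa$ is bounded and bounded away from zero, we also have $\mathfrak{q}(a,\eta)-\mathfrak{q}(a,\kappa a)\geq-C(\eta^{2}-\kappa^{2}a^{2})$ for $\eta\geq\kappa a\geq0$. Young's inequality now shows that the drift is at least $-CF-C|e|^{2}$ on $\{F>0\}$. By Tanaka's formula,
\[
\exp(Cs)F_{s}^{+}+C\int_{t}^{s}\exp(Cr)|e_{r}|^{2}dr
\]
is a local submartingale. Its supremum is integrable, so it is a submartingale. Finally, $F_{T}^{+}\leq C|e^{3}|^{2}$ because $\kappa(T)>L_{3}$. This proves (i).

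(ii) Put $\zeta=|x_{t}|+|y_{t}|+R+\sup_{s}E_{P}[R^{2}|\cF_{s}]^{1/2}$, with the supremum over rational $s\in[t,T]$. Doob's weak type inequality gives $E_{P}[\zeta]\leq C\||x_{t}|+|y_{t}|+R\|_{2,P}$. By (i) and continuity, $y_{s}^{-}\leq C(|x_{s}|+\zeta)$ for all $s$.

Write $g=\nu z+\tilde{g}$, where $|\nu|\leq L_{1}$ and $|\tilde{g}|\leq L_{3}|x|+L_{1}|y|+e^{2}$. Girsanov's theorem gives a probability $\tilde{P}$ under which $\tilde{B}=B+\int_{t}^{\cdot}\nu\,dr$ is a martingale on $[t,T]$. The density and its inverse have moments of all orders, bounded independently of $P$. Set
\[
\Gamma_{s}=\Big(\int_{t}^{s}(|x_{r}|+|y_{r}|)^{2}dr\Big)^{1/2},\qquad n(s)=E_{\tilde{P}}\Big[\sup_{t\leq r\leq s}(|x_{r}|+|y_{r}|)^{1/2}\Big]<\infty.
\]
The Burkholder--Davis--Gundy (BDG) inequality gives $E_{\tilde{P}}[\sup_{r\leq s}|x_{r}|^{1/2}]\leq CE_{\tilde{P}}[(\zeta+\Gamma_{s})^{1/2}]$. The local martingale $M=\int_{t}^{\cdot}z\,d\tilde{B}$ satisfies
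\begin{equation}
M_{s}=y_{s}-y_{t}-\int_{t}^{s}\tilde{g}_{r}dr+A_{s}\geq-C(|x_{s}|+\zeta+\Gamma_{s}). \label{M}
\end{equation}
Every continuous local martingale starting from zero satisfies Burkholder's inequality $E[\sup|M|^{1/2}]\leq CE[\sup(M^{-})^{1/2}]$; see Theorem 1.4 in \cite{Bu} or Proposition 1 in \cite{Sc}. Together with $y_{s}\leq y_{t}+\int_{t}^{s}\tilde{g}\,dr+M_{s}$, this yields, for $t\leq s'\leq s$,
\[
n(s)+E_{\tilde{P}}\Big[\sup_{r\leq s}|M_{r}|^{1/2}\Big]\leq CE_{\tilde{P}}[(\zeta+\Gamma_{s})^{1/2}]\leq CE_{\tilde{P}}[\zeta^{1/2}]+Cn(s')+C(s-s')^{1/4}n(s).
\]
We iterate over finitely many intervals on which $C(s-s')^{1/4}\leq\frac{1}{2}$. This bounds the left side at $s=T$ by $CE_{\tilde{P}}[\zeta^{1/2}]$. The BDG inequality and the identity in (\ref{M}) then give $E_{\tilde{P}}[W^{1/2}]\leq CE_{\tilde{P}}[\zeta^{1/2}]$. Two applications of the Cauchy--Schwarz inequality yield $E_{P}[W^{1/4}]\leq CE_{P}[\zeta]^{1/4}$.
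\end{proof}

The following standard estimate is a conditional form of the argument in Lemma 3.2 of \cite{LH}.

\begin{lemma}
\label{zest} Let $q\geq2$ and $P\in\cP$. Suppose that $dy=g\,ds+z\,dB+dA^{1}-dA^{2}$ on $[t,T]$, where $|g|\leq L_{1}|z|+e$ and $A^{1},A^{2}$ are continuous, adapted, non-decreasing and zero at $t$. Put $y^{\ast}=\sup_{t\leq s\leq T}|y_{s}|$. Then, for $i=1$ and for $i=2$,
\[
E_{P}\Big[\Big(\int_{t}^{T}z^{2}ds\Big)^{q/2}+(A_{T}^{1}+A_{T}^{2})^{q}\Big|\cF_{t}\Big]\leq C_{q}E_{P}\Big[\Big(y^{\ast}+\int_{t}^{T}e\,ds+A_{T}^{i}\Big)^{q}\Big|\cF_{t}\Big].
\]
\end{lemma}

\begin{proof}
It\^o's formula for $y^{2}$ and the equation itself give
\begin{align*}
\us^{2}\int_{t}^{T}z^{2}ds&\leq y_{T}^{2}+2y^{\ast}\Big(\int_{t}^{T}|g|ds+A_{T}^{1}+A_{T}^{2}\Big)+2\Big|\int_{t}^{T}yz\,dB\Big|,\\
A_{T}^{1}+A_{T}^{2}&\leq2A_{T}^{i}+2y^{\ast}+\int_{t}^{T}|g|ds+\Big|\int_{t}^{T}z\,dB\Big|.
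\end{align*}
After stopping, we may assume that $\int z^{2}ds$ is bounded. Insert the second inequality into the first, and absorb the terms in $z$ by the BDG and Young inequalities.
\end{proof}

\begin{lemma}
\label{lip} Suppose (H1)--(H3) hold. Let $\Theta$ and $\tilde{\Theta}$ be $L^{2}$-solutions on $[t,T]$ with controls $u$ and $\tilde{u}$, and possibly different initial values. Then, for $s\in[t,T]$ and $P\in\cP$,
\[
|Y_{s}-\tilde{Y}_{s}|^{2}\leq C|X_{s}-\tilde{X}_{s}|^{2}+C\hE_{s}\Big[\int_{0}^{T}|u_{r}-\tilde{u}_{r}|^{2}dr\Big],\quad P\text{-a.s.}
\]
\end{lemma}

\begin{proof}
Take $Q\in\cP_{\tilde{K}}(s,P)$. Under $Q$, $(X-\tilde{X},Y-\tilde{Y},Z-\tilde{Z},K_{s}-K)$ is a supersolution on $[s,T]$ with $R^{2}=C\int_{0}^{T}|u-\tilde{u}|^{2}dr$. Lemma \ref{key}(i) and Theorem \ref{facts}(i) give the required bound for $(Y_{s}-\tilde{Y}_{s})^{-}$, $Q$-a.s. Both sides are $\cF_{s}$-measurable, so the bound holds $P$-a.s. Now exchange the two solutions.
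\end{proof}

Put $V_{s}=\hE_{s}[\int_{0}^{T}|\bar{u}|^{2}dr]^{1/2}$. Lemma \ref{lip} gives the first inequality below. The second follows from the first by the forward equation, Gronwall's inequality and Theorem \ref{facts}(iii):
\begin{equation}
|y_{s}^{\eps}|\leq C(|x_{s}^{\eps}|+V_{s}),\qquad\sup_{P\in\cP}E_{P}\Big[\sup_{s}(|x_{s}^{\eps}|+|y_{s}^{\eps}|)^{p}\Big]\leq C. \label{bound}
\end{equation}
The same holds for restarted quotients, with the last constant depending on $a$.

Under (H4), Taylor's formula gives
\begin{equation}
\left\{
\begin{array}{l}
dx_{s}^{\eps}=[\dot{b}_{s}(x_{s}^{\eps},y_{s}^{\eps})+I_{b}^{\eps}(s)]ds+[\dot{\sigma}_{s}(x_{s}^{\eps},y_{s}^{\eps})+I_{\sigma}^{\eps}(s)]dB_{s},\\[2pt]
dy_{s}^{\eps}=[\dot{f}_{s}(x_{s}^{\eps},y_{s}^{\eps},z_{s}^{\eps})+I_{f}^{\eps}(s)]ds+z_{s}^{\eps}dB_{s}+dk_{s}^{\eps},\qquad y_{T}^{\eps}=\phi_{x}x_{T}^{\eps}+I_{\phi}^{\eps}.
\end{array}
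\right. \label{lin}
\end{equation}
With $\mathsf{m}=|x^{\eps}|+|y^{\eps}|+|\bar{u}|$ and $\mathsf{n}=\mathsf{m}+|z^{\eps}|$, the remainders satisfy
\begin{equation}
|I_{b}^{\eps}|+|I_{\sigma}^{\eps}|\leq C\rho(|\eps|\mathsf{m})\mathsf{m},\qquad|I_{f}^{\eps}|\leq C\rho(|\eps|\mathsf{n})\mathsf{n},\qquad|I_{\phi}^{\eps}|\leq\rho(|\eps x_{T}^{\eps}|)|x_{T}^{\eps}|. \label{rem}
\end{equation}
When we work on $[t,T]$, we write
\[
R^{\eps}=\Big(\int_{t}^{T}(|I_{b}^{\eps}|+|I_{\sigma}^{\eps}|)^{2}ds\Big)^{1/2}+\int_{t}^{T}|I_{f}^{\eps}|ds+|I_{\phi}^{\eps}|.
\]

\begin{lemma}
\label{small} Suppose (H1)--(H4) hold. As $\eps\to0$, we have $I_{b}^{\eps},I_{\sigma}^{\eps}\to0$ in $M_{P}^{2}$ and $I_{\phi}^{\eps}\to0$ in $L^{2}(P)$, uniformly in $P\in\cP$.

Moreover, for each $M\geq0$ there are a constant $C_{M}$ and a non-decreasing function $\varpi$, with $\varpi(0+)=0$, having the following property. If $Q\in\cP$ and one of the norms
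\[
\|K_{T}^{\lambda}-K_{t}^{\lambda}\|_{p,Q},\qquad\|K_{T}^{\lambda+\eps}-K_{t}^{\lambda+\eps}\|_{p,Q}
\]
is at most $M|\eps|$, then both are at most $C_{M}|\eps|$, and
\[
\Big\|\Big(\int_{t}^{T}|z_{s}^{\eps}|^{2}ds\Big)^{1/2}\Big\|_{p,Q}\leq C_{M},\qquad\|R^{\eps}\|_{2,Q}\leq\varpi(|\eps|).
\]
The same is true for quotients restarted from $(t,a)$, with $C_{M}$ and $\varpi$ depending on $a$.
\end{lemma}

\begin{proof}
The bounds involving $C_{M}$ follow from (\ref{bound}) and Lemma \ref{zest} applied to $y^{\eps}$. By (\ref{rem}), for every $r>0$,
\begin{align*}
\int(|I_{b}^{\eps}|+|I_{\sigma}^{\eps}|)^{2}ds&\leq C\rho(|\eps|r)^{2}\int\mathsf{m}^{2}ds+C\int\mathsf{m}^{2}I_{\{\mathsf{m}>r\}}ds,\\
|I_{\phi}^{\eps}|^{2}&\leq C\rho(|\eps|r)^{2}|x_{T}^{\eps}|^{2}+C|x_{T}^{\eps}|^{2}I_{\{|x_{T}^{\eps}|>r\}},\\
\Big(\int|I_{f}^{\eps}|ds\Big)^{2}&\leq C\rho(|\eps|r)^{2}S+CS\,(T\wedge r^{-2}S),\qquad S:=\int_{t}^{T}\mathsf{n}^{2}ds.
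\end{align*}
As $r\to\infty$, the expectation of the last term in each line tends to zero uniformly in $\eps$. In the first two lines this is uniform over $\cP$, by (\ref{bound}) and because $\hE[\int|\bar{u}|^{2}I_{\{|\bar{u}|>r\}}ds]\to0$ for $\bar{u}\in M_{G}^{2}$. In the third line it is uniform over the probabilities $Q$ in the statement, because $S$ is bounded in $L^{p/2}(Q)$. Let first $\eps\to0$ and then $r\to\infty$.
\end{proof}

\section{The variational equation}

Formal differentiation of (\ref{sys}) leads to
\begin{align}
&dx_{s}=\dot{b}_{s}(x_{s},y_{s})ds+\dot{\sigma}_{s}(x_{s},y_{s})dB_{s},\qquad x_{0}=0,\qquad y_{T}=\phi_{x}x_{T}, \label{vf}\\
&y_{s}=y_{t}+\int_{t}^{s}\dot{f}_{r}(x_{r},y_{r},z_{r})dr+\int_{t}^{s}z_{r}dB_{r}+k_{s},\qquad s\in[t,T]. \label{vb}
\end{align}
Example \ref{ex1} will show that $y$ need not have continuous paths and need not belong to $M_{G}^{1}(0,T)$. We therefore use the following notion of solution.

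\begin{definition}
\label{def} A solution of the variational equation at $\lambda$ is a family $(x,y)=(x^{P},y^{P})_{P\in\cP}$, with $x^{P}\in S_{P}^{2}$, $y^{P}$ progressively measurable and $\sup_{t}\|y_{t}^{P}\|_{2,P}<\infty$, which has the following properties.
\begin{description}
\item[(a)] If $P=Q$ on $\cF_{t}$, then $(x_{t}^{P},y_{t}^{P})$ and $(x_{t}^{Q},y_{t}^{Q})$ have a common $\cF_{t}$-measurable version.
\item[(b)] Equation (\ref{vf}) holds under every $P\in\cP$.
\item[(c)] For each $t$ and $Q\in\cP_{t}^{\lambda}$, there is a $z\in M_{Q}^{2}$ such that the process $k$ defined by (\ref{vb}) satisfies $k_{s}\leq k_{r}$ $Q$-a.s.\ whenever $t\leq r\leq s\leq T$.
\item[(d)] For each $t$ and $P\in\cP$, there is a $Q\in\cP_{t}^{\lambda}$, equal to $P$ on $\cF_{t}$, for which (c) holds with $k=0$.
\end{description}
\end{definition}

Condition (d) corresponds to the minimality condition of \cite{STZ2}, with $\cP$ replaced by the worst-case continuations. For instance, if $f=0$, then (c) and (d) imply that $y_{t}$ is the maximum of $E_{Q}[\phi_{x}x_{T}|\cF_{t}]$ over $Q\in\cP_{K^{\lambda}}(t,P)$.

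\begin{theorem}
\label{main1} Suppose (H1)--(H4) hold, and let $\lambda\in[0,1)$. Then the variational equation at $\lambda$ has a unique solution $(x,y)$. As $\eps\downarrow0$, the following hold.
\begin{description}
\item[(i)] For every $P\in\cP$, we have $x^{\eps}\to x$ in $S_{P}^{2}$, $y^{\eps}\to y$ in $M_{P}^{2}$, and $y_{t}^{\eps}\to y_{t}$ in $L^{2}(P)$ for each $t\in[0,T]$.
\item[(ii)] Let $Q\in\cP_{t}^{\lambda}$ and let $(z,k)$ be as in (c). Then $z^{\eps}\to z$ on $[t,T]$, strongly in $L^{q}(ds\otimes Q)$ for $1\leq q<2$ and weakly in $L^{2}(ds\otimes Q)$. Moreover, $k_{s}^{\eps}-k_{t}^{\eps}\to k_{s}$ weakly in $L^{2}(Q)$ for each $s\in[t,T]$.
\end{description}
\end{theorem}

\begin{proof}
We begin with a comparison that will be used twice. Let $0<\delta<\eps$, and let $Q\in\cP$ be such that $K^{\lambda+\delta}$ is $Q$-a.s.\ constant on $[t,T]$. Lemma \ref{small} with $M=0$ gives
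\begin{equation}
\|K_{T}^{\lambda}-K_{t}^{\lambda}\|_{p,Q}\leq C_{0}\delta\leq C_{0}\eps. \label{near}
\end{equation}
Hence that lemma applies, with $M=C_{0}$, to both $\delta$ and $\eps$. By (\ref{lin}), the quadruple $(x^{\eps}-x^{\delta},y^{\eps}-y^{\delta},z^{\eps}-z^{\delta},A)$ is a supersolution on $[t,T]$ under $Q$, where
\begin{equation}
A_{s}=\frac{1}{\eps}(K_{t}^{\lambda+\eps}-K_{s}^{\lambda+\eps})+\Big(\frac{1}{\delta}-\frac{1}{\eps}\Big)(K_{t}^{\lambda}-K_{s}^{\lambda}),\qquad\|R\|_{2,Q}\leq2\varpi(\eps). \label{super}
\end{equation}
The same holds for restarted quotients.

\emph{Step 1. Convergence of restarted quotients.} Fix $P$, $t$ and $a$. Let $w^{\eps}(a)$ be the value at time $t$ of the $y$-component of the quotient restarted from $(t,a)$. For $\delta<\eps$, Lemma \ref{cont} provides a $Q$ as above, for the restarted system, with $Q=P$ on $\cF_{t}$. Both $x$-components equal $a$ at time $t$. Thus (\ref{super}) and Lemma \ref{key}(i) give
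\[
\|(w^{\eps}(a)-w^{\delta}(a))^{-}\|_{2,P}\leq C\varpi(\eps).
\]
The bounded function $\mu(\eps)=E_{P}[w^{\eps}(a)]$ therefore satisfies $\mu(\delta)\leq\mu(\eps)+C\varpi(\eps)$, so it has a limit at $0$. Consequently
\[
E_{P}[|w^{\eps}(a)-w^{\delta}(a)|]\leq\mu(\eps)-\mu(\delta)+2C\varpi(\eps)\to0\quad\text{as }0<\delta<\eps\to0.
\]

\emph{Step 2. Convergence of $(x^{\eps},y^{\eps})$.} Lemma \ref{lip}, applied to two solutions with the same control, gives $|y_{t}^{\eps}-w^{\eps}(a)|\leq C_{\ast}|x_{t}^{\eps}-a|$, where $C_{\ast}$ does not depend on $a$ or $t$. For every finite set $\Sigma\subset\mathbb{R}$, it follows that
\[
\Delta_{t}:=\big(|y_{t}^{\eps}-y_{t}^{\delta}|-C_{\ast}|x_{t}^{\eps}-x_{t}^{\delta}|\big)^{+}\leq2C_{\ast}\,\mathrm{dist}(x_{t}^{\eps},\Sigma)+\max_{a\in\Sigma}|w^{\eps}(a)-w^{\delta}(a)|.
\]
By (\ref{bound}), we can choose $\Sigma$ so that the first term on the right is small in probability, uniformly in $\eps$. Step 1 then shows that $\Delta_{t}\to0$ in probability for each $t$. Since $p>2$, (\ref{bound}) improves this to convergence in $L^{2}(P)$ and in $M_{P}^{2}$. The forward equation in (\ref{lin}) and Gronwall's inequality give
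\[
E_{P}\Big[\sup_{t}|x_{t}^{\eps}-x_{t}^{\delta}|^{2}\Big]\leq CE_{P}\Big[\int_{0}^{T}\big(\Delta_{t}^{2}+|I_{b}^{\eps}-I_{b}^{\delta}|^{2}+|I_{\sigma}^{\eps}-I_{\sigma}^{\delta}|^{2}\big)dt\Big]\to0.
\]
So $x^{\eps}$ converges in $S_{P}^{2}$. In turn, $y^{\eps}$ converges in $M_{P}^{2}$, and $y_{t}^{\eps}$ converges in $L^{2}(P)$ for every $t$. To get a progressively measurable version of the limit, choose Borel functions $\eps_{n}(t)$ with values in $\{1/j:j\geq1\}$ such that $\|y_{t}^{\eps_{n}(t)}-y_{t}\|_{2,P}\leq2^{-n}$, and take $\limsup_{n}y_{t}^{\eps_{n}(t)}$. This proves (i), (a) and (b).

\emph{Step 3. Convergence of $(z^{\eps},k^{\eps})$.} We use the truncation device of \cite{BM}; compare also Peng's monotonic limit theorem \cite{P99}. Let $Q\in\cP_{t}^{\lambda}$. On $[t,T]$, the process $k^{\eps}$ is non-increasing. By Lemma \ref{small}, its total variation is bounded in $L^{2}(Q)$, and $z^{\eps}$ is bounded in $M_{Q}^{2}$. For $\eta>0$, define $\psi$ by $\psi''=I_{[-\eta,\eta]}$ and $\psi(0)=\psi'(0)=0$. Since $|\psi'|\leq\eta$, It\^o's formula for $\psi(y^{\eps}-y^{\delta})$ yields
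\[
E_{Q}\Big[\int_{t}^{T}|z_{s}^{\eps}-z_{s}^{\delta}|^{2}I_{\{|y_{s}^{\eps}-y_{s}^{\delta}|\leq\eta\}}ds\Big]\leq C\eta.
\]
Here $\eta$ is arbitrary and $y^{\eps}-y^{\delta}\to0$ in measure. Thus $z^{\eps}$ is Cauchy in measure. Being bounded in $L^{2}$, it converges to some $z$ in both senses stated in (ii).

Stochastic and Lebesgue integration are bounded linear maps from $M_{Q}^{2}$ to $L^{2}(Q)$. Hence, by (\ref{lin}) and Lemma \ref{small}, $k_{s}^{\eps}-k_{t}^{\eps}$ converges weakly to the variable $k_{s}$ defined by (\ref{vb}). Weak limits preserve order, so (c) holds. The pair $(z,k)$ in (c) is unique, because a continuous martingale of finite variation is constant.

\emph{Step 4. Minimality.} Fix $t$ and $P$. Take $\delta_{n}\downarrow0$ and $Q_{n}\in\cP_{K^{\lambda+\delta_{n}}}(t,P)$. Along a subsequence, $Q_{n}$ converges weakly to some $Q\in\cP$. By Theorem \ref{facts}(i) and (\ref{near}), we have $Q=P$ on $\cF_{t}$ and $Q\in\cP_{t}^{\lambda}$.

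Fix $\eps$, and apply Lemma \ref{key}(ii) under $Q_{n}$ to the supersolution in (\ref{super}). Both terms of $A$ are nonnegative, so for large $n$,
\[
\big\|\eps^{-1}(K_{T}^{\lambda+\eps}-K_{t}^{\lambda+\eps})\big\|_{1/4,Q_{n}}\leq C\big\|\,|x_{t}^{\eps}-x_{t}^{\delta_{n}}|+|y_{t}^{\eps}-y_{t}^{\delta_{n}}|\,\big\|_{2,P}+C\varpi(\eps).
\]
The variable $|K_{T}^{\lambda+\eps}-K_{t}^{\lambda+\eps}|^{1/4}$ belongs to $L_{G}^{1}(\Omega_{T})$ and does not depend on $n$. We may therefore let $n\to\infty$, which gives
\[
\|k_{T}^{\eps}-k_{t}^{\eps}\|_{1/4,Q}\leq C\big\|\,|x_{t}^{\eps}-x_{t}|+|y_{t}^{\eps}-y_{t}|\,\big\|_{2,P}+C\varpi(\eps).
\]
The right side tends to zero by Step 2. In view of the $L^{p}$-bound in Lemma \ref{small}, we obtain
\begin{equation}
\|k_{T}^{\eps}-k_{t}^{\eps}\|_{2,Q}\to0\quad\text{as }\eps\downarrow0. \label{kzero}
\end{equation}
Thus $k=0$ under $Q$, which is (d).

\emph{Step 5. Uniqueness.} Let $(x,y)$ and $(x',y')$ be two solutions, and let hats denote differences. Fix $t$ and $P$, and take $Q$ as in (d) for $(x',y')$. Let $(z,k)$ and $(z',0)$ be the corresponding pairs from (c). For $h>0$, put
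\[
k_{s}^{h}=\frac{1}{h}\int_{s-h}^{s}k_{r\vee t}\,dr,\qquad y^{h}=\hat{y}+k^{h}-k.
\]
The process $k^{h}$ is continuous and non-increasing, with $k_{t}^{h}=0$ and $k_{T}^{h}\geq k_{T}$. At each continuity point of $s\mapsto E_{Q}[k_{s}]$ we have $k_{s}^{h}\to k_{s}$ in $L^{2}(Q)$, so $k^{h}\to k$ in $M_{Q}^{2}$. By (\ref{vb}), $y^{h}$ is continuous, and $(\hat{x},y^{h},\hat{z},-k^{h})$ is a supersolution with $e^{1}=e^{2}=C|k^{h}-k|$ and $e^{3}=0$.

Apply Lemma \ref{key}(i) and let $h\downarrow0$. We get $\hat{y}_{t}^{-}\leq C|\hat{x}_{t}|$ under $Q$, and hence under $P$ by (a). By symmetry, $|\hat{y}_{t}|\leq C|\hat{x}_{t}|$. Now (b) and Gronwall's inequality give $\hat{x}=0$, and then $\hat{y}_{t}=0$ $P$-a.s.\ for every $t$.
\end{proof}

Next we show that, under worst-case probabilities, the term $k$ can occur for only countably many $\lambda$.

\begin{theorem}
\label{main2} Suppose (H1)--(H4) hold. Then $\lambda\mapsto Y_{0}^{\lambda}$ is differentiable on $(0,1)$ outside a countable set. Let $\lambda$ be a point of differentiability. Then, for every $P\in\cP_{0}^{\lambda}$,
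\[
(x^{\eps},y^{\eps},z^{\eps},k^{\eps})\to(x,y,z,0)\quad\text{in }S_{P}^{2}\times S_{P}^{2}\times M_{P}^{2}\times S_{P}^{2}
\]
as $\eps\to0$ from either side. The convergence is uniform in $P\in\cP_{0}^{\lambda}$, and the limit solves, under $P$, the linear system
\begin{equation}
\left\{
\begin{array}{ll}
dx_{s}=\dot{b}_{s}(x_{s},y_{s})ds+\dot{\sigma}_{s}(x_{s},y_{s})dB_{s}, & x_{0}=0,\\[2pt]
dy_{s}=\dot{f}_{s}(x_{s},y_{s},z_{s})ds+z_{s}dB_{s}, & y_{T}=\phi_{x}x_{T}.
\end{array}
\right. \label{classical}
\end{equation}
\end{theorem}

\begin{proof}
Apply Theorem \ref{main1} to the segment and to its reversal. It shows that $Y_{0}^{\lambda}$ has both one-sided derivatives at every point of $(0,1)$. For any real function, the points where the one-sided derivatives exist and differ form a countable set.

Suppose that they agree at $\lambda$. Let $P\in\cP_{0}^{\lambda}$ and $\eps,\delta>0$. Under $P$, the process $k^{\eps}$ is non-increasing and $k^{-\delta}$ is non-decreasing. Hence
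\[
(x^{\eps}-x^{-\delta},\ y^{\eps}-y^{-\delta},\ z^{\eps}-z^{-\delta},\ |k^{\eps}|+|k^{-\delta}|)
\]
is a supersolution on $[0,T]$ with error $R^{\eps}+R^{-\delta}$. By Lemmas \ref{key}(ii) and \ref{small}, the corresponding variable $W$ satisfies
\[
\|W\|_{1/4,P}\leq C\big(|y_{0}^{\eps}-y_{0}^{-\delta}|+\varpi(\eps)+\varpi(\delta)\big),\qquad\|W\|_{p,P}\leq C.
\]
By interpolation, $\|W\|_{2,P}\to0$ as $\eps,\delta\downarrow0$, uniformly in $P\in\cP_{0}^{\lambda}$. So $(x^{\eps},y^{\eps},z^{\eps})$ is uniformly Cauchy as $\eps\to0$, and $k^{\eps}\to0$. Passing to the limit in (\ref{lin}) gives (\ref{classical}).
\end{proof}

We close this section with two consequences for optimal control. Take $\lambda=0$. We recall from Section 3 of \cite{LH} that, under each $P\in\cP$, the adjoint equation
\[
\left\{
\begin{array}{ll}
dl^{P}=(-f_{y}l^{P}+b_{y}p^{P}+\gamma\sigma_{y}q^{P})dt-\gamma^{-1}f_{z}l^{P}dB, & l_{0}^{P}=1,\\
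dp^{P}=(f_{x}l^{P}-b_{x}p^{P}-\gamma\sigma_{x}q^{P})dt+q^{P}dB+dN^{P}, & p_{T}^{P}=\phi_{x}l_{T}^{P},
\end{array}
\right.
\]
has a unique solution with $l^{P},p^{P}\in S_{P}^{2}$, $q^{P}\in M_{P}^{2}$ and $N^{P}$ a square integrable martingale, null at $0$ and orthogonal to $B$. Moreover, $l^{P}\geq0$.

\begin{corollary}
Suppose (H1)--(H4) hold, and let $(x,y)$ solve the variational equation at $\lambda=0$.
\begin{description}
\item[(i)] The derivative of the cost $Y_{0}^{u}$ at $u^{0}$ in the direction $\bar{u}$ is
\[
y_{0}=\max_{P\in\cP_{0}^{0}}E_{P}\Big[\int_{0}^{T}\big(b_{v}(t)p_{t}^{P}+\gamma_{t}\sigma_{v}(t)q_{t}^{P}-f_{v}(t)l_{t}^{P}\big)\bar{u}_{t}\,dt\Big].
\]
\item[(ii)] Let $P\in\cP$ be arbitrary, and let $h(x,y,v)$ and $g(x,y)$ be $C^{1}$ functions whose derivatives have linear growth. Then the cost $E_{P}[\int_{0}^{T}h(X_{t}^{u},Y_{t}^{u},u_{t})dt+g(X_{T}^{u},Y_{0}^{u})]$ has, at $u^{0}$ in the direction $\bar{u}$, the derivative
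\[
E_{P}\Big[\int_{0}^{T}\big(h_{x}(t)x_{t}+h_{y}(t)y_{t}+h_{v}(t)\bar{u}_{t}\big)dt+g_{x}x_{T}+g_{y}y_{0}\Big].
\]
\end{description}
In each case, if $u^{0}$ minimizes the cost, then the derivative is nonnegative for every $u^{1}\in\mathcal{U}[0,T]$.
\end{corollary}

\begin{proof}
Denote the expectation in (i) by $\mathcal{H}(P)$. For $P\in\cP_{0}^{0}$, It\^o's formula for $l^{P}y^{\eps}-p^{P}x^{\eps}$ and Lemma \ref{small} give
\[
y_{0}^{\eps}=\mathcal{H}(P)-E_{P}\Big[\int_{0}^{T}l_{t}^{P}dk_{t}^{\eps}\Big]+o(1)\quad\text{as }\eps\downarrow0.
\]
Thus $y_{0}\geq\mathcal{H}(P)$, with equality for the probability in (\ref{kzero}) at $t=0$. Part (ii) follows from Theorem \ref{main1}(i) and the chain rule.
\end{proof}

The necessary condition in Theorem 3.3 of \cite{LH} involves shrinking Prohorov neighbourhoods of $\cP_{0}^{0}$. Part (i) shows that $\cP_{0}^{0}$ itself suffices. Part (ii) treats costs that depend on the whole path of $Y$, under a reference probability which need not be worst-case.

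\section{Sobolev regularity under every probability}

So far, $Z$ and $K$ have been differentiated only under worst-case probabilities. We now remove this restriction, for almost every $\lambda$, under an additional assumption.

\begin{description}
\item[(H5)] The modulus in (H4) satisfies $\rho(r)\leq L_{5}r$, the coefficient $\sigma$ does not depend on $y$, and $\bar{u}$ is bounded.
\end{description}

The drift $b$ may still depend on $y$, and $\sigma$ may be degenerate.

\begin{theorem}
\label{main3} Suppose (H1)--(H5) hold. There is a constant $C$ such that, for every $P\in\cP$, the map $\lambda\mapsto\Theta^{\lambda}$ belongs to $H^{1}(0,1;(M_{P}^{2})^{4})$ and
\begin{equation}
\int_{0}^{1}E_{P}\Big[\int_{0}^{T}|\partial_{\lambda}\Theta_{t}^{\lambda}|^{2}dt\Big]d\lambda\leq C. \label{sob}
\end{equation}
For each $P\in\cP$ and almost every $\lambda$, this map is differentiable at $\lambda$ in $(M_{P}^{2})^{4}$. Its derivative is $(x,y,z,k)$, where $(x,y)$ is the solution of the variational equation at $\lambda$, and (\ref{vb}) holds under $P$ with $t=0$.
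\end{theorem}

\begin{proof}
Fix $P\in\cP$ and $N\geq2$, and put $h=1/N$. No constant below depends on $N$. In Steps 1--4, superscripts $j$ refer to the grid. We write $K^{(j)}=K^{jh}$ and
\begin{align*}
(x^{j},y^{j},z^{j},k^{j})&=h^{-1}(\Theta^{(j+1)h}-\Theta^{jh}), && 0\leq j\leq N-1,\\
(\xi^{j},\eta^{j},\zeta^{j})&=(x^{j}-x^{j-1},\,y^{j}-y^{j-1},\,z^{j}-z^{j-1}), && 1\leq j\leq N-1.
\end{align*}
Since $\bar{u}$ is bounded, (\ref{bound}) gives $|y^{j}|\leq C(1+|x^{j}|)$. The forward equation then shows that, for $Q\in\cP$ and $q\geq2$,
\begin{equation}
E_{Q}\Big[\sup_{s\geq t}(|x_{s}^{j}|+|y_{s}^{j}|)^{q}\Big|\cF_{t}\Big]\leq C_{q}(1+|x_{t}^{j}|)^{q}. \label{mom}
\end{equation}

\emph{Step 1. A lower bound for second differences.} Put $m^{j}=1+|x^{j}|+|x^{j-1}|$. The quotients with indices $j$ and $j-1$ satisfy (\ref{lin}) at the same point $\lambda=jh$, with $\eps=h$ and $\eps=-h$. By (\ref{rem}) and (H5), their remainders satisfy
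\begin{equation}
|I_{b}|+|I_{\sigma}|\leq Ch|m^{j}|^{2},\quad|I_{f}|\leq Ch(|m^{j}|^{2}+|z^{j}|^{2}+|z^{j-1}|^{2}),\quad|I_{\phi}|\leq Ch|m_{T}^{j}|^{2}. \label{rem2}
\end{equation}
Take $Q\in\cP_{K^{(j)}}(t,P)$. Under $Q$, on $[t,T]$, we have
\[
d(k^{j}-k^{j-1})=h^{-1}d(K^{(j+1)}+K^{(j-1)})\leq0.
\]
So $(\xi^{j},\eta^{j},\zeta^{j})$ are the first three components of a supersolution. Lemma \ref{zest} with $q=4$, together with (\ref{mom}) and (\ref{rem2}), shows that its error satisfies $E_{Q}[R^{2}|\cF_{t}]\leq Ch^{2}|m_{t}^{j}|^{4}$. By Lemma \ref{key}(i),
\begin{equation}
(\eta_{t}^{j})^{-}\leq C|\xi_{t}^{j}|+Ch|m_{t}^{j}|^{2}. \label{semi}
\end{equation}
This holds $P$-a.s.\ because $Q=P$ on $\cF_{t}$. By continuity it holds for all $t$ simultaneously. From now on we work under $P$.

\emph{Step 2. The second differences are summable.} Since $\sigma_{y}=0$,
\[
d\xi^{j}=(b_{x}^{j}\xi^{j}+b_{y}^{j}\eta^{j}+\iota_{b}^{j})dt+(\sigma_{x}^{j}\xi^{j}+\iota_{\sigma}^{j})dB,\qquad\xi_{0}^{j}=0.
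\]
Here the derivatives are taken at $\lambda=jh$, and $|\iota_{b}^{j}|+|\iota_{\sigma}^{j}|\leq Ch|m^{j}|^{2}$. Define $\Phi^{j}$ and $\psi^{j}$ by
\[
d\Phi^{j}=\Phi^{j}(b_{x}^{j}dt+\sigma_{x}^{j}dB),\quad\Phi_{0}^{j}=1,\qquad\psi_{t}^{j}=\int_{0}^{t}\frac{\Phi_{t}^{j}}{\Phi_{s}^{j}}|\eta_{s}^{j}|ds.
\]
By linearity, $\xi^{j}$ is the sum of a part driven by $b_{y}^{j}\eta^{j}$ and a part driven by $(\iota_{b}^{j},\iota_{\sigma}^{j})$. The first is bounded in absolute value by $L_{2}\psi^{j}$. The second has norm at most $Ch$ in $S_{P}^{2}$. Thus (\ref{semi}) becomes
\begin{equation}
(\eta^{j})^{-}\leq C\psi^{j}+r^{j},\qquad r^{j}\geq0,\qquad\|r^{j}\|_{S_{P}^{2}}\leq Ch. \label{semi2}
\end{equation}
Put $\Psi=\sum_{j}\psi^{j}$ and $H=\sum_{j}|\eta^{j}|$. The sum of the $\eta^{j}$ telescopes, so
\[
H=y^{N-1}-y^{0}+2\sum_{j}(\eta^{j})^{-}\leq C\Psi+r,\qquad r:=|y^{N-1}|+|y^{0}|+2\sum_{j}r^{j},
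\]
and $\|r\|_{S_{P}^{2}}\leq C$. We have $\psi^{j}\geq0$ and $d\psi^{j}=(b_{x}^{j}\psi^{j}+|\eta^{j}|)dt+\sigma_{x}^{j}\psi^{j}dB$. Hence the drift of $\Psi$ is bounded in absolute value by $C\Psi+r$, and its diffusion coefficient by $L_{1}\Psi$. Gronwall's inequality gives $\|\Psi\|_{S_{P}^{2}}\leq C$, and therefore
\begin{equation}
\|H\|_{S_{P}^{2}}\leq C. \label{BV}
\end{equation}

\emph{Step 3. Integration against $K$.} Set
\[
\Lambda=1+\max_{0\leq j\leq N}\sup_{t}(|X_{t}^{jh}|+|Y_{t}^{jh}|)+\int_{0}^{T}|f(t,0,0,0,u_{t}^{0})|dt.
\]
The maximum is at most its term with $j=0$ plus $h\sum_{j}\sup_{t}(|x_{t}^{j}|+|y_{t}^{j}|)$. So $\|\Lambda\|_{2,P}\leq C$. Lemma \ref{zest}, applied to $Y^{jh}$ with $A^{1}=0$, gives
\[
E_{P}[|K_{T}^{(j)}-K_{s}^{(j)}|^{2}|\cF_{s}]\leq CE_{P}[\Lambda^{2}|\cF_{s}],
\]
and the right side does not depend on $j$. Also $E_{P}[\sup_{t\geq s}(\Phi_{t}^{j}/\Phi_{s}^{j})^{2}|\cF_{s}]\leq C$. By Fubini's theorem, the conditional Cauchy--Schwarz inequality and (\ref{BV}),
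\begin{align*}
\sum_{j}E_{P}\Big[\int_{0}^{T}\psi_{t}^{j}\,d|K_{t}^{(j)}|\Big]
&\leq\sum_{j}\int_{0}^{T}E_{P}\Big[|\eta_{s}^{j}|\,\sup_{t\geq s}\frac{\Phi_{t}^{j}}{\Phi_{s}^{j}}\,|K_{T}^{(j)}-K_{s}^{(j)}|\Big]ds\\
&\leq C\int_{0}^{T}E_{P}\big[H_{s}\,E_{P}[\Lambda^{2}|\cF_{s}]^{1/2}\big]ds\leq C.
\end{align*}
Furthermore, $\sum_{j}E_{P}[\sup_{t}r_{t}^{j}\,|K_{T}^{(j)}|]\leq CNh=C$. So (\ref{semi2}) yields
\begin{equation}
\sum_{j=1}^{N-1}E_{P}\Big[\int_{0}^{T}(\eta_{t}^{j})^{-}\,d|K_{t}^{(j)}|\Big]\leq C. \label{neg}
\end{equation}

\emph{Step 4. The energy estimate.} It\^o's formula for $|y^{j}|^{2}$, Young's inequality and (\ref{mom}) give
\begin{equation}
\frac{\us^{2}}{2}\,h\,E_{P}\Big[\int_{0}^{T}|z_{t}^{j}|^{2}dt\Big]\leq Ch-2E_{P}\Big[\int_{0}^{T}y_{t}^{j}\,d(K_{t}^{(j+1)}-K_{t}^{(j)})\Big]. \label{energy}
\end{equation}
Bounding the last term by a constant gives the first estimate in (\ref{two}). Instead, we sum over $j$ and then sum by parts:
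\[
-\sum_{j=0}^{N-1}y^{j}\,d(K^{(j+1)}-K^{(j)})=y^{0}dK^{(0)}-y^{N-1}dK^{(N)}+\sum_{j=1}^{N-1}\eta^{j}dK^{(j)}.
\]
The integrals of the two boundary terms have bounded expectations. Since $K^{(j)}$ is non-increasing, $\eta^{j}dK^{(j)}\leq(\eta^{j})^{-}d|K^{(j)}|$. Thus (\ref{neg}) and (\ref{energy}) imply
\begin{equation}
\sum_{j=0}^{N-1}h\,E_{P}\Big[\int_{0}^{T}|z_{t}^{j}|^{2}dt\Big]\leq C. \label{disc}
\end{equation}

\emph{Step 5. Conclusion.} By the first estimate in (\ref{two}), the map $\lambda\mapsto Z^{\lambda}\in M_{P}^{2}$ is continuous. Its piecewise linear interpolants on the grids therefore converge to it uniformly. By (\ref{disc}) they are bounded in the Hilbert space $H^{1}(0,1;M_{P}^{2})$. Weak compactness shows that $Z$ belongs to this space, with the same bound.

By (\ref{bound}), the maps $\lambda\mapsto X^{\lambda},Y^{\lambda}$ are Lipschitz in $S_{P}^{2}$. The backward equation gives
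\[
\|K^{\lambda}-K^{\lambda'}\|_{S_{P}^{2}}\leq C\big(|\lambda-\lambda'|+\|Z^{\lambda}-Z^{\lambda'}\|_{M_{P}^{2}}\big).
\]
This proves (\ref{sob}). An absolutely continuous map into a Hilbert space is differentiable almost everywhere. At a point of differentiability, $z^{\eps}$ converges in $M_{P}^{2}$, so $I_{f}^{\eps}\to0$ in $M_{P}^{2}$ by (\ref{rem}) and uniform integrability. The last assertion follows by letting $\eps\downarrow0$ in (\ref{lin}) and using Theorem \ref{main1}(i).
\end{proof}

In particular, under (H1)--(H5),
\[
\sup_{P\in\cP}\int_{0}^{1-\eps}E_{P}\Big[\int_{0}^{T}|Z_{t}^{\lambda+\eps}-Z_{t}^{\lambda}|^{2}dt\Big]d\lambda\leq C\eps^{2}.
\]
The condition $\sigma_{y}=0$ was used only in Step 2. We do not know whether it can be removed.

We finish with examples that show the limits of these results. In both of them, $T=2$, $U=[0,1]$, $u^{\lambda}\equiv\lambda$, $x_{0}=0$, $b=v/2$ and $\sigma=f=0$. Thus (H3) holds and $Y_{t}^{\lambda}=\hE_{t}[\phi(\lambda)]$. Put
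\[
D_{t}=\frac{\os^{2}t-\langle B\rangle_{t}}{\os^{2}-\us^{2}}.
\]
Then $0\leq dD_{t}\leq dt$, and every deterministic rate with values in $[0,1]$ is realized by some $P\in\cP$. For $\theta\in M_{G}^{1}(0,2)$, the process $\int\theta\,dD-\int\theta^{+}dt$ is a non-increasing $G$-martingale. Indeed, it equals $\int\eta\,d\langle B\rangle-\int2G(\eta)dt$ with $\eta=-\theta/(\os^{2}-\us^{2})$; see \cite{P19}.

\begin{example}
\label{ex1}\rm Let $\phi(x)=(D_{2}-D_{1})(x-D_{1})$. Assumptions (H1)--(H5) hold. We have $Z^{\lambda}=0$ and $K^{\lambda}=Y^{\lambda}-\lambda$, where
\[
Y_{t}^{\lambda}=
\begin{cases}
(\lambda-D_{t})^{+}, & t\leq1,\\
(D_{t}-D_{1})(\lambda-D_{1})+(2-t)(\lambda-D_{1})^{+}, & t\geq1.
\end{cases}
\]
Hence $y_{t}=I_{\{D_{t}\leq\lambda\}}$ for $t\leq1$. Three conclusions follow.

First, let $\lambda<1$ and choose $P$ with $D_{t}=t\wedge(\lambda+\eps/2)$. Then $y^{\eps}-y^{\eps/2}=\frac{1}{2}$ on $[\lambda+\eps/2,1]$. So $Y^{\lambda}$ has no right derivative in $M_{G}^{1}(0,2)$ at any $\lambda$. Letting $\eps\downarrow0$ also shows that $P\mapsto E_{P}[\int_{0}^{1}y_{t}dt]$ is discontinuous, so $y\notin M_{G}^{1}(0,2)$.

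Second, if $0<\lambda<1$ and $D_{t}=t\wedge\lambda$, then the left and right derivatives of $Y_{t}^{\lambda}$ differ for $t\in[\lambda,1]$. So the null set in Theorem \ref{main3} must depend on $P$.

Third, if $\lambda=0$ and $D_{t}=t\wedge1$, then $P\in\cP_{0}^{0}$, $y_{0}=1$ and $y_{t}=0$ for $0<t\leq1$. So the term $k$ in Definition \ref{def} can be nonzero, and it can jump.
\end{example}

\begin{example}
\rm For $n\geq1$, let $J_{n}=[1-2^{1-n},1-2^{-n})$ and $a_{n}=4^{-n^{2}}$. Let $r^{n}$ solve the Lipschitz $G$-SDE
\[
dr_{t}^{n}=I_{J_{n}}(t)\big[a_{n}^{-1/2}(1-|r_{t}^{n}|^{2})^{+}dB_{t}-a_{n}^{-1}r_{t}^{n}\,dD_{t}\big],\qquad r_{0}^{n}=0.
\]
Outside $(-1,1)$ the diffusion coefficient vanishes and the drift points inwards, so $|r^{n}|\leq1$. Put $s^{n}=a_{n}^{1/2}(1-|r^{n}|^{2})I_{J_{n}}$ and
\[
c_{n}:=a_{n}r_{1}^{n}=\int_{0}^{1}s_{t}^{n}dB_{t}-\int_{J_{n}}r_{t}^{n}dD_{t},\qquad|c_{n}|\leq a_{n}.
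\]
Let $P$ be the probability under which $\gamma\equiv\us^{2}$, so that $D_{t}=t$. It\^o's formula for $|r^{n}|^{2}$ gives
\[
2E_{P}\Big[\int_{J_{n}}|r^{n}|^{2}dt\Big]\leq\us^{2}E_{P}\Big[\int_{J_{n}}(1-|r^{n}|^{2})^{2}dt\Big].
\]
Since $1\leq(1-r^{2})^{2}+2r^{2}$, it follows that
\begin{equation}
E_{P}\Big[\int_{0}^{1}|s_{t}^{n}|^{2}dt\Big]\geq\frac{2^{-n}a_{n}}{1+\us^{2}}. \label{band}
\end{equation}

(a) Let $\theta_{n}\in[0,2^{-n}]$ be the increment of $D$ over $1+J_{n}$, and take
\[
\phi(x)=-D_{1}+\sum_{n}\theta_{n}(x-2a_{n}-c_{n}).
\]
This function is affine in $x$, and (H1)--(H5) hold. We have
\[
Y_{1}^{\lambda}=-D_{1}+\sum_{n}2^{-n}(\lambda-2a_{n}-c_{n})^{+},\qquad a_{n}\leq2a_{n}+c_{n}\leq3a_{n}.
\]
Thus $Z^{0}=0$ on $[0,1]$. For $\eps=3a_{n}$, only the terms with index $i\geq n$ contribute, and their positive parts can be dropped. Hence
\[
Y_{1}^{\eps}=\mathrm{const}-\int_{0}^{1}\sum_{i\geq n}2^{-i}s_{t}^{i}\,dB_{t}-\int_{0}^{1}\Big(1-\sum_{i\geq n}2^{-i}r_{t}^{i}I_{J_{i}}(t)\Big)dD_{t}.
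\]
The last integrand is nonnegative, so the last term is a non-increasing $G$-martingale. By uniqueness, $Z^{\eps}=-2^{-n}s^{n}$ on $J_{n}$. Then (\ref{band}) gives $\|Z^{\eps}-Z^{0}\|_{M_{P}^{2}}^{2}\geq c\,8^{-n}\eps$ with $c>0$. Consequently
\[
\limsup_{\eps\downarrow0}\,\eps^{-1-\alpha}\|Z^{\eps}-Z^{0}\|_{M_{P}^{2}}^{2}=\infty\quad\text{for every }\alpha>0.
\]
So the exponent in the first estimate of (\ref{two}) is optimal, even under one fixed probability. By the Sobolev embedding, $H^{1}$ cannot be replaced in Theorem \ref{main3} by $W^{1,q}$ with $q>2$.

(b) Let $N_{n}=2^{n}a_{n}^{-1/2}$, and take
\[
\phi(x)=-D_{1}+\sum_{n}c_{n}\sin(N_{n}x).
\]
For every $\alpha<1$ we have $\sum_{n}a_{n}N_{n}^{1+\alpha}<\infty$, so $\phi_{x}$ is bounded and $\alpha$-H\"older. As in (a), $Z^{\lambda}=\sin(N_{n}\lambda)s^{n}$ on $J_{n}$. Given $\lambda<1$ and a large $n$, choose $\eps\in(0,2\pi/N_{n}]$ such that $|\sin(N_{n}(\lambda+\eps))-\sin(N_{n}\lambda)|\geq1$. By (\ref{band}),
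\[
\|z^{\eps}\|_{M_{P}^{2}}^{2}\geq c\,2^{-n}a_{n}N_{n}^{2}=c\,2^{n}.
\]
Thus $\lambda\mapsto Z^{\lambda}\in M_{P}^{2}$ has a right derivative at no point. The Lipschitz condition in (H5) therefore cannot be weakened to a H\"older condition of any order less than one, although Theorems \ref{main1} and \ref{main2} still apply to this example.
\end{example}

\begin{thebibliography}{99}

\bibitem{BM} L. Boccardo, F. Murat, Almost everywhere convergence of the gradients of solutions to elliptic and parabolic equations, Nonlinear Anal., 19 (1992), 581--597.

\bibitem{Bu} D. L. Burkholder, One-sided maximal functions and $H^{p}$, J. Funct. Anal., 18 (1975), 429--454.

\bibitem{CCLR} J.-F. Chassagneux, S. Cr\'epey, G. Loeper, J. Ruelland, Differentiability and convexity of the solution maps for fully non-linear parabolic HJB equations, arXiv:2610.35476 (2026).

\bibitem{DHP} L. Denis, M. Hu, S. Peng, Function spaces and capacity related to a sublinear expectation: application to $G$-Brownian motion paths, Potential Anal., 34 (2011), 139--161.

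\bibitem{EPQ} N. El Karoui, S. Peng, M. C. Quenez, Backward stochastic differential equations in finance, Math. Finance, 7 (1997), 1--71.

\bibitem{HJ} M. Hu, S. Ji, Stochastic maximum principle for stochastic recursive optimal control problem under volatility ambiguity, SIAM J. Control Optim., 54 (2016), 918--945.

\bibitem{HJL} M. Hu, S. Ji, X. Li, BSDEs driven by $G$-Brownian motion under degenerate case and its application to the regularity of fully nonlinear PDEs, arXiv:2205.09164 (2022).

\bibitem{HJPS} M. Hu, S. Ji, S. Peng, Y. Song, Backward stochastic differential equations driven by $G$-Brownian motion, Stochastic Process. Appl., 124 (2014), 759--784.

\bibitem{Li} X. Li, Forward-backward stochastic differential equations driven by $G$-Brownian motion under weakly coupling condition, arXiv:2211.15041 (2022).

\bibitem{LH} X. Li, M. Hu, Necessary and sufficient conditions for optimal control of coupled forward-backward stochastic control systems driven by $G$-Brownian motion, arXiv:2610.29494 (2026).

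\bibitem{MWZZ} J. Ma, Z. Wu, D. Zhang, J. Zhang, On well-posedness of forward-backward SDEs---a unified approach, Ann. Appl. Probab., 25 (2015), 2168--2214.

\bibitem{Mi} F. Mignot, Contr\^ole dans les in\'equations variationelles elliptiques, J. Funct. Anal., 22 (1976), 130--185.

\bibitem{P93} S. Peng, Backward stochastic differential equations and applications to optimal control, Appl. Math. Optim., 27 (1993), 125--144.

\bibitem{P99} S. Peng, Monotonic limit theorem of BSDE and nonlinear decomposition theorem of Doob--Meyer's type, Probab. Theory Related Fields, 113 (1999), 473--499.

\bibitem{P19} S. Peng, Nonlinear Expectations and Stochastic Calculus under Uncertainty, Springer, 2019.

\bibitem{Sc} M. Scheutzow, A stochastic Gronwall lemma, arXiv:1304.5424 (2013).

\bibitem{SS} K. Shashiashvili, M. Shashiashvili, Estimation of the derivative of the convex function by means of its uniform approximation, J. Inequal. Pure Appl. Math., 6 (2005), Article 113.

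\bibitem{STZ1} H. M. Soner, N. Touzi, J. Zhang, Martingale representation theorem for the $G$-expectation, Stochastic Process. Appl., 121 (2011), 265--287.

\bibitem{STZ2} H. M. Soner, N. Touzi, J. Zhang, Wellposedness of second order backward SDEs, Probab. Theory Related Fields, 153 (2012), 149--190.

\bibitem{So} Y. Song, Some properties on $G$-evaluation and its applications to $G$-martingale decomposition, Sci. China Math., 54 (2011), 287--300.

\end{thebibliography}

\end{document}
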